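# What Can Tubing Compute with a Stopwatch? Four-Cliques in Quadratic Time and Energy, and the Limits of Passive Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valiant multiplies $n\times n$ matrices in $\tilde O(n^2)$ time and energy by pouring material through a fixed network of tubes and measuring how much comes out. We ask what such networks can compute if one also records *when* it comes out. We keep his assumption that accuracy $\epsilon$ costs $O(\log 1/\epsilon)$, and we assume in addition that pulses do not spread.

A network in which all material moves at unit speed can then count the 4-cliques of an $n$-vertex graph in $\tilde O(n^2)$ time and energy, using measurements of accuracy $\Theta(n^{-6})$. If some tubes may be slow, the same budget buys all-pairs shortest paths with polynomially bounded nonnegative integer weights. With slow tubes and $\mathrm{poly}(n)$ bits of precision, one can count the accepted inputs of a polynomial-size branching program on $n$ variables in $2^{n/2+o(n)}$ time and energy.

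Conversely, consider a loop-free unit-speed network with $N^{o(1)}$ bits of precision, whose cost $N$ includes lifting its parts against gravity. If it has $O(\sqrt N)$ ports, or is operated non-adaptively, then a randomized RAM simulates it in time $N^{2-\Omega(1)}$. When both conditions hold the time is $N^{13/8+o(1)}$, and an exponent below $3/2$ would give a truly subcubic algorithm for counting 4-cliques.

## 1 Introduction

Imagine watching Valiant's integer multiplication machine [Val24] at work. Material is poured into $n$ inlets, runs through about $n^2$ splitters, and collects at $n$ outlets. The operator waits about $n$ time units, weighs the results, and starts again. Each splitter handles one pulse per round and is idle for the rest of it. So $n^2$ parts, running for $n^2$ time, perform only $n^3$ operations. Could they do $n^4$ useful ones?

Pouring more often does not obviously help, because every pour and every measurement costs energy, and the budget allows only about $n^2$ of them. Rearranging the tubes does not help either. If only totals are measured, any network with $n$ inlets and $n$ outlets is just an $n\times n$ matrix. The remaining resource is the arrival time, which the operator currently ignores.

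This resource also bears on the fine-grained Church–Turing thesis that [Val24] asks for. Tubing contains no gates, switches or processors, so it is simple enough that one may hope to bound its power from both sides.

> *What can a fixed network of tubes and splitters compute if its operator has a stopwatch? How large can its advantage over a RAM be, and which physical assumption determines that advantage?*

The answer depends on whether all material moves at the same speed. Let $N$ bound the time and energy, in the model of Section 4, with $N^{o(1)}$ bits of precision.

- **At unit speed, the idle time can be used.** An $\tilde O(n^2)$ budget counts 4-cliques (Theorem 1). Calling the machine of [Val24] once per vertex would cost $\tilde O(n^3)$.
- **With slow tubes, the advantage over exhaustive search is fully quadratic.** A budget of $N$ examines $N^{2-o(1)}$ inputs of a small branching program. No network in the model needs more than $N^{2+o(1)}$ time to simulate (Theorem 3). Slow tubes also give shortest paths in $\tilde O(n^2)$ (Theorem 2).
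- **At unit speed, the advantage is truly subquadratic,** provided the network has $O(\sqrt N)$ ports or a non-adaptive operator (Theorem 4). This bound uses no hardness hypothesis.

## 2 Related work

Besides the flow machine, [Val24] proposes an abstract model of slow processors sharing a memory. In its strongest version, sufficiently parallel work $W$ costs $W^{3/5}$ time and energy. Together with fast matrix multiplication, this already brings shortest paths and 4-cliques within a quadratic budget. The content of Theorems 1 and 2 is that passive tubing, laid out in space, suffices. For exhaustive search the abstract model gives $2^{3n/5}$, and Theorem 3 improves this to $2^{n/2+o(n)}$. Reversible logic [Ben73, DLMT16] is a different route to low energy, and it requires interacting gates.

The ingredients of our machines are old. Tapped delay lines go back to Kallmann [Kal40]. Optical matrix multipliers routinely run separate computations on separate frequencies [F+21, McM23]. Delays have been used to add weights in race logic [MSS14] and in devices for NP-complete problems [OM15], and the latter survey notes that slow signals shorten the cables. Goliaei and Jalili [GJ09] encode truth assignments as wavelengths. We have not found the bounds of Theorems 1–4 in this literature.

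Let $\omega$ be the matrix multiplication exponent in characteristic zero. Our numerical exponents use $\omega\le 9/4$ [Ope26]. On a RAM, 4-cliques can be counted with one $n\times n^2\times n$ matrix product [EG04], which takes time $n^{25/8+o(1)}$ [Uzn26, ABZ26]. Shortest paths take time $n^{3-\epsilon}$ for a small $\epsilon>0$ [AV26]. Many fine-grained hypotheses were refuted in 2026, including SETH and the $k$-clique hypothesis (see [BG26]), so we state hardness only as explicit implications. We know of no truly subcubic algorithm for 4-cliques, and no $2^{(1-\epsilon)n}$ algorithm for counting the accepted inputs of general polynomial-size branching programs.

Our simulation combines nested dissection [Geo73, LRT79] with the random hitting sets of Ullman and Yannakakis [UY91]; see also [Zwi02]. A network can contain exponentially many long paths, so a small sample need not hit them all. We show that it hits almost all of the material that travels along them.

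## 3 Potential Advantages of Timing

Send a unit pulse into a network and record that an amount $h_t$ comes out $t$ ticks later. Call $h(z)=\sum_t h_tz^t$ the *response*. We use three features of responses.

- **Tubing multiplies polynomials.** Responses multiply in series and add in parallel. Both operations take place without the operator's involvement.
- **One pulse carries many computations.** Substituting a root of unity for $z$ respects sums and products. One pour therefore runs a separate computation at each root of unity, and the operator separates the results with a Fourier transform. A tapped line can pass some of these computations and block others.
- **Slow tubes decouple delay from size.** At unit speed, a delay of $d$ takes $d$ units of tubing. A slow tube provides it in one unit.

## 4 Physical Assumptions

### 4.1 Precision and divisibility

As in [Val24], material flows without friction and can be split in prescribed ratios. A quantity of order one can be fabricated or measured to accuracy $2^{-\beta}$ with $O(\beta)$ time and energy. The machine of [Val24] divides material into portions of size $1/n$. Two of our three machines divide it more finely, and each theorem states the accuracy it needs.

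### 4.2 Pulses and speed

We add the assumption that a pulse stays sharp, so that arrival times are well-defined integers. No resolution finer than one tick is used.

Divide the space above the ground into unit cubes. A *network* is a simple directed acyclic graph whose nodes lie in these cubes, with at most a fixed constant number per cube. Each edge joins nodes in the same cube or in two cubes sharing a face. An edge $e$ has a weight $w_e\ge0$ and an integer delay $d_e\ge1$. The weights leaving a node sum to at most 1, and the remaining material is discarded. If $u_v(t)$ is the amount poured into $v$ at tick $t$, then the amount at $v$ is

$$x_v(t)=u_v(t)+\sum_{e=(v',v)}w_e\,x_{v'}(t-d_e).\tag{1}$$

The network has *unit speed* if every $d_e$ equals 1. An edge with $d_e>1$ is a *slow tube*. Slow tubes combine the divisible material of Valiant's first algorithm with the small velocities of his second.

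A *route* is a directed path, possibly consisting of one node. Its weight is the product of its edge weights. Unrolling (1) expresses $x_v(t)$ as a sum over the routes ending at $v$.

### 4.3 The operator and the cost

The operator is a randomized word RAM that executes one instruction per tick. It first builds a network. It may then pour an amount in $[0,1]$ into a node, or read a value $x_v(t)$ with error at most $2^{-\beta}$. Nodes used in either way are *ports*. Timers allow several pours or readings to occur at the same tick, and each still costs an instruction. The operator is *non-adaptive* if it chooses all pours and readings before examining any reading.

The *cost* of a run is

$$N=(\text{number of ticks})+\sum_{\text{nodes }v}\bigl(1+\text{height}(v)\bigr).$$

The height term is the energy needed to lift a part into place. We take $\beta\ge\log N$ and specify weights and poured amounts with $O(\beta)$ bits. Each tick is given $O(\beta)$ units of time, enough for one measurement. A network of constant height, such as each of ours, then uses $O(\beta N)$ time and energy. If an algorithm makes several runs, their costs add.

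Small fabrication errors are harmless. View the material as a particle that follows random edges. Changing every weight by at most $\delta$ changes the law of each step by $O(\delta)$ in total variation. A route has fewer than $N$ edges and at most $N$ units are poured, so every reading changes by $O(\delta N^2)$. We may therefore design with real weights and round them to $\beta+O(\log N)$ bits.

## 5 Counting Four-Cliques

**Theorem 1.** *Given $P,Q,R,S,X\in\{0,1\}^{n\times n}$, a non-adaptive operator can compute all $n^2$ numbers*

$$Y_{ab}=\sum_{c,d}P_{ac}\,R_{bc}\,X_{cd}\,Q_{ad}\,S_{bd}$$

*in $\tilde O(n^2)$ time and energy. It uses a unit-speed network with $2n$ ports, and readings of accuracy $\Theta(n^{-6})$.*

If all five matrices are the adjacency matrix $A$ of a graph, then $\sum_{a,b}A_{ab}Y_{ab}$ is 24 times the number of 4-cliques. For $k$ divisible by 4, the usual grouping of vertices into $(k/4)$-cliques [NP85] then counts $k$-cliques in $\tilde O(n^{k/2})$ time and energy.

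Each of the four indices will use a different resource. The indices $c$ and $d$ are positions in the network, $b$ is the round, and $a$ is a frequency.

### 5.1 Two gadgets

Both gadgets are built from tapped lines. A line with $\ell$ taps can divert any prescribed fractions $f_1,\dots,f_\ell$ of its input with sum at most $1/2$. To do so, give tap $t$ the weight $f_t/(1-\sum_{t'<t}f_{t'})$.

**The crossbar.** This is the machine of [Val24] with its delays equalized. Lay $n$ column lines across $n$ row lines. Column $j$ has a tap at row $i$ that diverts a $1/(2n)$ fraction of the column's input. The diverted material enters row $i$ or is discarded, according to one entry of a 0/1 matrix.

Travelling down column $j$ and out along row $i$ takes $i+(n-j)$ ticks, plus a fixed constant. Add a lead-in of delay $n+j$ to column $j$ and a lead-out of delay $2n-i$ to row $i$. Each fits in a straight lane of $n$ cubes, with one or two nodes per cube. Every connected inlet–outlet pair now has the same response $z^{\tau}/(2n)$, with $\tau=O(n)$. The gadget has constant height and an $O(n)\times O(n)$ footprint.

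**The filter.** Fix integers $m\ge1$ and $M\ge2m+1$, and a set $U\subseteq\{1,\dots,m\}$. For $0\le t<M$, define

$$f(t)=\frac1{2M}\Bigl(1+\frac1m\sum_{a\in U}\cos\frac{2\pi at}{M}\Bigr),\qquad F_U(z)=\sum_{t=0}^{M-1}f(t)z^t .$$

The numbers $f(t)$ are nonnegative and sum to $1/2$. One FFT computes them all.

Let $\zeta=e^{2\pi i/M}$. For $a,a'\in\{1,\dots,m\}$ we have $0<a+a'<M$. Hence $\sum_t\cos(2\pi a't/M)\,\zeta^{at}$ equals $M/2$ if $a=a'$ and equals 0 otherwise. Also $\sum_t\zeta^{at}=0$. Therefore

$$F_U(\zeta^a)=\begin{cases}1/(4m)&\text{if }a\in U,\\[2pt]0&\text{if }a\in\{1,\dots,m\}\setminus U.\end{cases}\tag{2}$$

To build the filter, run two lines along a lane of $M$ cubes. The first has two nodes per cube and the second has one. In cube $t$, a tap moves a fraction $f(t)$ of the input from the first line to the second. That material leaves the second line after $2t+1+(M-1-t)=M+t$ ticks. The response is $z^MF_U(z)$.

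### 5.2 Physical implementation

Take $m=n$ and $M=2n+1$. Connect five stages in series:

1. A crossbar that joins inlet $b$ to lane $c$ when $R_{bc}=1$.
2. In each lane $c$, the filter $F_c$ for the set $\{a:P_{ac}=1\}$.
3. A crossbar that joins lane $c$ to lane $d$ when $X_{cd}=1$.
4. In each lane $d$, the filter $G_d$ for the set $\{a:Q_{ad}=1\}$.
5. A crossbar that joins lane $d$ to outlet $b$ when $S_{bd}=1$.

In round $b$, pour one unit into inlet $b$ and watch outlet $b$. The response is $z^{\tau'}h_b(z)$, where $\tau'=O(n)$ is known and

$$h_b(z)=\frac1{(2n)^3}\sum_{c,d}R_{bc}\,F_c(z)\,X_{cd}\,G_d(z)\,S_{bd}.$$

By (2), for every $a\in\{1,\dots,n\}$,

$$h_b(\zeta^a)=\frac{Y_{ab}}{128\,n^5}.$$

The polynomial $h_b$ has degree at most $4n$. Read its $4n+1$ coefficients, each to accuracy $n^{-6}/3000$. The resulting estimate of $128n^5h_b(\zeta^a)$ has error below $1/4$. One FFT with $O(\log n)$-bit numbers, followed by rounding, therefore gives $Y_{1b},\dots,Y_{nb}$ exactly.

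The network has $O(n^2)$ nodes at constant height, and its weights take $\tilde O(n^2)$ time to compute. Every route has $O(n)$ edges, so the network is empty $O(n)$ ticks after a pour. The $n$ rounds and their FFTs take $\tilde O(n^2)$ ticks, with $\beta=O(\log n)$. This proves Theorem 1. ∎

**Practical feasibility.** The natural material is pulsed light, and intensities suffice: the complex numbers appear only in the operator's arithmetic. The main obstacle is the accuracy $n^{-6}$, compared with about $n^{-2}$ in [Val24]. Long tapped lines also tolerate less absorption than shallow trees do. We regard the theorem as a statement about the model, not as a hardware proposal.

## 6 Slow Tubes

### 6.1 Shortest paths

The first application needs only portions of size $\Theta(1/n)$ and velocities of $1/\tilde O(n)$. These are the scales already used in [Val24].

**Theorem 2.** *With slow tubes of delay $O(n\log n)$ and readings of accuracy $\Theta(1/n)$, the min-plus product of two $n\times n$ matrices with entries in $\{0,\dots,n^{O(1)}\}$ can be computed with high probability in $\tilde O(n^2)$ time and energy. The same holds for all-pairs shortest paths with such weights.*

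*Proof.* We begin with a test. Given matrices $A,B,D$ with entries in this range, we decide for every $(i,j)$ whether $A_{ik}+B_{kj}=D_{ij}$ for some $k$.

Choose a random prime $p$ between $Cn\log n$ and $2Cn\log n$, where $C$ is a large constant. Build a crossbar with all connections present, and lengthen the delay of the tap from column $k$ to row $i$ by $A_{ik}\bmod p$. In round $j$, pour one unit into each inlet $k$ at tick $B_{kj}\bmod p$ of the round. At tick $\tau+s$, outlet $i$ holds

$$\frac1{2n}\,\bigl|\{k:(A_{ik}\bmod p)+(B_{kj}\bmod p)=s\}\bigr|.$$

Read this amount to accuracy $1/(5n)$ at $s=D_{ij}\bmod p$ and at $s=(D_{ij}\bmod p)+p$. The two readings tell us whether $A_{ik}+B_{kj}\equiv D_{ij}\pmod p$ for some $k$. A round takes $O(n+p)$ ticks, so the run costs $\tilde O(n^2)$.

True equalities are always detected. A nonzero integer of magnitude $n^{O(1)}$ has $O(1)$ prime factors in the chosen range, and that range contains $\Omega(Cn)$ primes. A given pair $(i,j)$ is therefore a false positive with probability at most $1/2$. Repeating with $O(\log n)$ independent primes removes all false positives with high probability.

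Now apply the standard scaling reduction (compare [VW13]). Let $C^{(\ell)}$ be the min-plus product of $\lfloor A/2^\ell\rfloor$ and $\lfloor B/2^\ell\rfloor$. It is zero for some $\ell=O(\log n)$. Every entry of $C^{(\ell)}-2C^{(\ell+1)}$ lies in $\{0,1,2\}$. Testing the targets $2C^{(\ell+1)}$ and $2C^{(\ell+1)}+1$ thus determines $C^{(\ell)}$, and $O(\log n)$ tests give $C^{(0)}$. Shortest paths follow from $O(\log n)$ min-plus squarings, with missing edges given a large weight. ∎

### 6.2 A full quadratic advantage

The next machine uses much slower tubes, each holding many pulses, and much finer accuracy.

**Theorem 3.** *(a) With slow tubes of delay up to $2^{n/2+O(\sqrt n)}\mathrm{poly}(s)$ and precision $\beta=O(n+s\sqrt n)$, the accepted inputs of a deterministic branching program with $n$ variables and $s$ nodes can be counted in $2^{n/2+O(\sqrt n)}\mathrm{poly}(s)$ time and energy. The network has one inlet and one outlet, and receives one pour.*

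*(b) Every run of cost $N$, with any delays, ports and operator, can be simulated on a RAM in time $N^2\mathrm{poly}(\beta)$.*

Consequently, if the exponent 2 in (b) can be lowered, then the accepted inputs of polynomial-size branching programs can be counted on a RAM in time $2^{(1-\epsilon)n}$ for some $\epsilon>0$.

*Proof.* For (b), evaluate (1) at every node and tick. A rounding error propagates like a small pour and is never amplified, so $\beta+O(\log N)$ bits suffice.

For (a), we place about half of the variables in space and the rest in frequency. First put the program in layered form. Order its nodes topologically. In layer $t$, the $t$th node branches on its variable, and every other state is carried forward. There are at most $s$ layers, each with at most $s$ states and each reading one variable.

*Frequencies.* Let $\ell=\lceil\sqrt n\rceil$, $m=2^\ell$ and $r=\lfloor n/(2\ell)\rfloor$. Split the input as $(x,y)$, where $y$ consists of $r$ groups of $\ell$ bits and $x$ has the remaining $n_1\le n/2+\ell$ bits. Identify the value of group $k$ with a number $a_k\in\{1,\dots,m\}$.

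For large $n$ there are distinct primes $p_1,\dots,p_r$ between $2m$ and $4m$. Their product $M$ is at most $2^{n/2+O(\sqrt n)}$. By the Chinese remainder theorem, each $y$ has an $M$th root of unity $z_y$ satisfying

$$z_y^{M/p_k}=e^{2\pi i a_k/p_k}\qquad\text{for all }k.$$

*Reading a variable.* Take a filter with modulus $p_k$, and slow its first line to $M/p_k+1$ ticks per cube. Up to a fixed delay, its response is $F_U(z^{M/p_k})$, which has degree below $M$. Its size is still $O(m)$.

Given a variable in group $k$ and a bit, let $U$ be the set of values $a_k$ for which the variable equals that bit. By (2), the response at $z_y$ is $1/(4m)$ if $y$ gives the variable that bit, and is 0 otherwise.

*The network.* For each $x$, build a copy of the layered program.

- In a layer that reads a variable of $x$, join each state to its successor.
- In a layer that reads a variable of $y$, split the flow from each state equally into two branches, one per bit. Send each branch through the filter for its bit, and then to the corresponding successor.

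Routing each layer along a grid of row and column lines gives a copy of constant height and size $m\cdot\mathrm{poly}(s)$. Use slow tubes to equalize the fixed delays within each layer.

Place the $2^{n_1}$ copies in a row. A tapped feed line gives each start state a $2^{-n_1-1}$ fraction of the input. A parallel collector line, running in the same direction, gathers the flow from the accepting states. Every copy then has the same total fixed delay $\tau$, and $\tau\le2^{n_1}m\cdot\mathrm{poly}(s)$.

*The answer.* The response is $z^\tau h(z)$ with $\deg h<sM$. At $z=z_y$, the only path through a copy that contributes is the one following the computation on $(x,y)$. If $s'$ layers read variables of $y$, then

$$h(z_y)=2^{-n_1-1}(8m)^{-s'}\,\bigl|\{x:\text{the program accepts }(x,y)\}\bigr|.$$

Read the $sM$ coefficients of $h$, reduce modulo $z^M-1$, and apply an FFT. Accuracy $2^{-n_1-1}(8m)^{-s}/(4sM)$ determines every count by rounding, which gives the stated $\beta$. Finally, sum the counts over $y$. The size of the network and the number of ticks are both $2^{n/2+O(\sqrt n)}\mathrm{poly}(s)$. ∎

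## 7 Simulating Unit-Speed Networks

One might suspect that the extreme precision in Theorem 3 is enough by itself to produce a quadratic advantage. The next theorem allows the same precision and shows that, without slow tubes, the advantage is smaller.

**Theorem 4.** *Consider a run of cost $N$ on a unit-speed network, with $\beta=N^{o(1)}$. With probability $1-O(1/N)$, a randomized word RAM can supply all readings to accuracy $2^{-\beta}$ in time $N^{c+o(1)}$, where $c$ is as follows.*

| Case | Ports | Operator | Exponent $c$ |
|---|---|---|---|
| (a) | at most $N^{1/2+o(1)}$ | non-adaptive | $(\omega+1)/2\le13/8$ |
| (b) | at most $N^{1/2+o(1)}$ | adaptive | $(2\omega+3)/4\le15/8$ |
| (c) | any number | non-adaptive | $(2\omega+7)/6\le23/12$ |

The machine of Theorem 1 falls under (a), with $N=\tilde O(n^2)$. Any exponent $c$ valid in case (a) therefore counts 4-cliques in time $n^{2c+o(1)}$. The rectangular multiplication bound for 4-cliques corresponds to $c=25/16$, against the $26/16$ proved here. If $\omega=2$, then (a) gives $c=3/2$, which is optimal unless 4-cliques can be counted in truly subcubic time.

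The proof eliminates nodes in stages, recording the responses between the nodes that remain. Gravity keeps the resulting matrices small, and random sampling keeps their degrees small.

### 7.1 Gravity makes networks thin

**Lemma 5.** *In time $\tilde O(N)$, the nodes can be ordered so that every prefix is joined to the remaining nodes by $O(\sqrt N\log N)$ edges.*

*Proof.* If $k$ nodes lie above one ground square, they contribute $\Omega(k^2)$ to the cost. The sum of $k^2$ over all ground squares is therefore $O(N)$. By Cauchy–Schwarz, a rectangle with longer side $a$ has $O(a\sqrt N)$ nodes above it. Degrees are bounded, so the same bound holds for edges.

If $a\ge2$, there are $\Omega(a)$ grid lines that cut the longer side within its middle third. Each edge crosses at most one of them. Hence one such line is crossed by $O(\sqrt N)$ of the rectangle's edges, and counting finds it.

Treat the connected components one after another. Each lies above an $N\times N$ square. Cut this square recursively as above, ignoring empty rectangles and listing one side of each cut before the other. The recursion has depth $O(\log N)$. It stops at single squares, each of which carries $O(\sqrt N)$ nodes.

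Consider an edge with exactly one end in a prefix. Either it lies above the square in which the prefix ends, or it was cut in one of the $O(\log N)$ rectangles containing that square. ∎

Fix an integer $q=N^{1/2+o(1)}$ that is at least $\sqrt N$ and at least the bound in Lemma 5. In cases (a) and (b), also take $q$ to be at least the number of ports. Let $J$ be the least integer with $q2^J\ge N$, so $2^J=N^{1/2-o(1)}$.

Divide the ordering into consecutive *level-$j$ blocks* of $q2^j$ nodes. An edge is *$j$-crossing* if its ends lie in different level-$j$ blocks. Each block meets at most $2q$ such edges. For $j\ge J$ there is only one block.

### 7.2 Almost all material meets a random sample

Let $H_0$ be the set of all nodes. Obtain $H_{j+1}$ from $H_j$ by keeping each node independently with probability $1/2$. Put $L_j=\lambda2^j$, where $\lambda=\lceil C(\beta+\log N)\rceil$ for a large constant $C$. Call a route *bad* if, for some $j$, it has $L_j$ consecutive nodes outside $H_j$.

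The network is acyclic, so the nodes of a route are distinct. A fixed route is therefore bad with probability at most $N(1+\log N)e^{-\lambda}$.

The routes with a given start and a given length have total weight at most 1. All routes together thus have weight at most $N^2$. By Markov's inequality, with probability at least $1-1/N$ the bad routes have total weight at most

$$N^4(1+\log N)e^{-\lambda}\le 2^{-\beta}/(2N).$$

At most $N$ units are poured. So **omitting any collection of bad routes changes each reading by at most $2^{-\beta}/2$.** This event does not depend on the pours, so it also covers adaptive operators.

By Chernoff bounds, the following also hold with probability $1-O(1/N)$, for all $j\le j^*:=\lceil\log_2N\rceil$. Every level-$j$ block contains $O(q)$ nodes of $H_j$, and $|H_j|=O(N/2^j+\log N)$. We assume all these events from now on.

### 7.3 Eliminating nodes

For $0\le j\le j^*$, let $V_j$ consist of

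- the nodes of $H_j$;
- both ends of every $j$-crossing edge;
- the ports, if $j\le J$ and we are in case (a) or (b).

Put $V_{j^*+1}=\emptyset$. These sets decrease with $j$. Each level-$j$ block contains $O(q)$ nodes of $V_j$, and $|V_j|=O(N/2^j+\log N)$ for $j\ge J$.

A *$j$-hop* is a route with at least one edge, whose ends lie in $V_j$ and whose interior nodes do not. Let $K_j$ be the $V_j\times V_j$ matrix whose $(v,v')$ entry is the sum of $\text{weight}\cdot z^{\text{length}}$ over all $j$-hops from $v'$ to $v$. In particular, $K_0$ is $z$ times the matrix of edge weights.

Write $S=V_{j+1}$ and $E=V_j\setminus S$, and let $Z_j=\sum_{i\ge0}K_j[E,E]^i$. Splitting a $(j+1)$-hop at its visits to $V_j$ gives

$$K_{j+1}=K_j[S,S]+K_j[S,E]\,Z_j\,K_j[E,S].\tag{3}$$

Represent pours and amounts as power series modulo $z^N$. If the pours $u$ are supported on $V_j$, then the amounts on $V_j$ satisfy $x=u+K_jx$. We call finding $x$ *solving at level $j$*. It is done recursively:

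$$\begin{aligned}u'&=u_S+K_j[S,E]\,Z_j\,u_E,\\ x_S&=\text{the solution at level }j+1\text{ with pours }u',\\ x_E&=Z_j\bigl(u_E+K_j[E,S]\,x_S\bigr).\end{aligned}\tag{4}$$

**Truncation.** We discard the terms of $K_j$ of degree above $L_j$, and the terms of $Z_j$ of degree above $L_{j+1}$.

A $j$-hop longer than $L_j$ has at least $L_j$ interior nodes outside $H_j$, so it is bad. For $j<j^*$, a route counted by $Z_j$ avoids $H_{j+1}$, so it is bad if it is longer than $L_{j+1}$. For $j=j^*$ no route is that long.

Equations (3) and (4) decompose each route in exactly one way, and any route containing a bad route is bad. The truncated computation therefore counts every route at most once and omits only bad routes.

Since $K_j$ has no constant term, the truncated $Z_j$ can be obtained from the product $\prod_i(I+K_j[E,E]^{2^i})$, using $O(\log N)$ truncated multiplications.

**Block structure.** In a $j$-hop with at least two edges, every edge has an end outside $V_j$. None of these edges is $j$-crossing, so the hop stays in one level-$j$ block. A one-edge hop with an end in $E$ is not $(j+1)$-crossing.

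Hence $K_j[E,E]$, $K_j[S,E]$, $K_j[E,S]$ and $Z_j$ are all block diagonal with respect to the level-$(j+1)$ blocks. Their blocks have dimension $O(q)$. The remaining entries of $K_j[S,S]$ are single edges, which are carried along unchanged.

**Rounding.** Every coefficient in the truncated computation is a sum over distinct routes, so it is nonnegative and at most $N^{O(1)}$. The computation has depth $O(\log^2N)$ in polynomial matrix operations. Each operation enlarges the maximum coefficient error by a factor of at most $N^{O(1)}$. Rounding to $\beta+O(\log^3N)=N^{o(1)}$ bits after each operation therefore keeps the rounding error in every reading below $2^{-\beta}/2$.

Two $D\times D$ matrices of degree $L$ with such coefficients can be multiplied in time $D^\omega L\,N^{o(1)}$. To do so, pack each entry into one integer, and use a bilinear matrix multiplication algorithm with fast integer arithmetic.

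### 7.4 Running time

We suppress factors of $N^{o(1)}$ throughout this subsection.

**Computing the matrices.** For $j<J$, step (3) involves $O(N/(q2^j))$ blocks, each costing $q^\omega2^j$. The total is $Nq^{\omega-1}=N^{(\omega+1)/2}$. For $j\ge J$, the step costs $(N/2^j)^\omega2^j\le N^{(\omega+1)/2}$. All the matrices are thus computed in time $N^{(\omega+1)/2}$.

**Solving.** To apply a level-$j$ matrix to a vector of series, cut each series into $O(N/2^j)$ pieces of $2^j$ coefficients. Treat these pieces as the columns of a matrix.

For $j\ge J$ this is one square product, again of cost $(N/2^j)^\omega2^j$. For $j<J$, each block needs $O(N/(q2^j))$ square products, so the level costs

$$\Bigl(\frac N{q2^j}\Bigr)^2q^\omega2^j=\frac{N^{1+\omega/2}}{2^j}.$$

Summing over the recursion, solving at a level $j\le J$ takes time $N^{1+\omega/2}/2^j$.

**Case (a).** All ports lie in $V_J$. One solve at level $J$ gives the amount at every port at every tick, in time $N^{(\omega+1)/2}$.

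**Case (b).** Let $\Lambda=\lceil N^{3/4}\rceil$. Compute $\sum_iK_J^i$ modulo $z^{\Lambda+1}$ by repeated squaring, in time $q^\omega\Lambda=N^{(2\omega+3)/4}$. This gives a table of all port-to-port responses with delay at most $\Lambda$.

Divide the run into $O(N^{1/4})$ epochs, starting a new one after $\Lambda$ ticks or $\Lambda$ pours. At the start of each epoch, apply case (a) to all earlier pours. These solves take total time $N^{1/4}\cdot N^{(\omega+1)/2}=N^{(2\omega+3)/4}$.

To answer a reading, take its precomputed value and add the contributions of the current epoch's pours, using at most $\Lambda$ table lookups. The lookups take total time $N^{7/4}\le N^{(2\omega+3)/4}$.

**Case (c).** Choose $j$ with $2^j=\Theta(N^{(\omega-1)/6})$, so that $j<J$. A route from a pour to a reading either avoids $V_j$ or splits into three parts: a *head* ending at its first node in $V_j$, a middle, and a *tail* starting at its last node in $V_j$.

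Heads, tails and routes avoiding $V_j$ use no $j$-crossing edge, so each stays in one level-$j$ block. Unless it is bad, each has at most $L_j$ edges. We handle the three parts in turn.

1. From each pour, run (1) forward for $L_j$ ticks inside its block, stopping material when it reaches $V_j$. This accounts for the heads and produces a vector of pours on $V_j$.
2. Solve at level $j$. This accounts for the middles.
3. From each reading, run the transposed recurrence backward for $L_j$ ticks, again stopping at $V_j$. This gives the total weight of the tails and of the routes avoiding $V_j$, for each start node and length. Multiply the former by the amounts from step 2 and the latter by the original pours, and add.

In steps 1 and 3, rounding errors only add up, because the weights leaving each node sum to at most 1. Each pour or reading costs $q2^jL_j$, and there are at most $N$ of them. The total time is

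$$N^{3/2}4^j+\frac{N^{1+\omega/2}}{2^j}=O\bigl(N^{(2\omega+7)/6}\bigr).$$

This proves Theorem 4. ∎

## 8 Concluding Thoughts

With a stopwatch and finer measurements, the parts that multiply matrices in quadratic time and energy can count 4-cliques at the same cost. With slow tubes as well, their advantage over exhaustive search is quadratic, and no larger advantage over a RAM is possible in this model. Slowness appears to be essential for that. By Theorem 4(a), a unit-speed version of the machine in Theorem 3 would count the accepted inputs of polynomial-size branching programs on a RAM in time $2^{13n/16+o(n)}$.

Several questions remain. Theorem 4 does not cover an adaptive operator with many more than $\sqrt N$ ports. Its proof uses both the absence of loops and the nonnegativity of material, so it does not cover resonant or coherent optics. We have not determined the exact exponent in case (a). We would also like to know whether 4-cliques can be counted at the accuracy used in [Val24], and whether shortest paths can be computed in quadratic time and energy without slow tubes.
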